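# Maximum Entropy by Simulated Annealing: The Exact Range of the Annealing Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulated annealing can generate a synthetic sample of size $n$ that fits a set of probabilistic rules optimally and has maximum entropy among the optimal fits. Paaß proved this for continuously differentiable costs if the annealing parameter grows like $n^b$ with $1<b<2$. In this paper we determine the exact range of $b$ for the loglikelihood cost of an arbitrary inference network. For almost all supplied probabilities that admit an optimal fit, whether contradictory or not, the range is $1<b<1+2\kappa$. The index $\kappa$ is given by an explicit formula, and the limit $1+2\kappa$ is either infinite or a rational number in $(3,5]$. We also find the exact exponent of the rate of convergence, and we show that $3$ is the largest limit valid for all data.

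## 1 INTRODUCTION

An inference network collects statements about marginal and conditional probabilities. These statements rarely determine a joint distribution, and they may contradict each other. The procedure of [Paaß 92] treats both difficulties at once. A synthetic sample of $n$ records is modified by simulated annealing. The cost function enforces a good compromise between the statements, while the number of samples with given frequencies favours high entropy.

The main theorem of that paper says that both aims are reached in the limit if the annealing parameter is $\beta_n=an^b$ with $1<b<1+b_C$. Here $b_C$ is a Hölder exponent of the cost. For continuously differentiable costs the stated range is $1<b<2$, and a quadratic estimate at the end of the proof points to $b<3$ for twice differentiable costs. All these bounds come from rounding the optimal distribution to multiples of $1/n$. They leave open where the procedure really breaks down.

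Later work on entropy concentration conditions a sample on its constraints. It either restricts the sample size so that the constraints can be met exactly [Grünwald 08], or allows a tolerance [Cattiaux & Gozlan 07], [Oikonomou & Grünwald 16]. Large deviation principles for $\beta_n/n\to\infty$ are proved in [Dupuis et al. 20] and [García-Zelada 19]. Their rate functions contain no entropy term, so they do not distinguish between solutions of equal cost. We know of no earlier determination of the admissible range of $b$.

In this paper we find this range, together with the rate of convergence, for almost all data. The range extends beyond the rounding bound because a conditional probability is a quotient of two counts and can be approximated much more closely than $1/n$. The proof uses two rank formulas of [Lovász 77] and the nondivergence estimate of [Kleinbock & Margulis 98]. The closest number-theoretic result is that of [Aka et al. 18], who express the almost sure Diophantine exponent of a manifold of matrices as an extremum over subspaces. Our Lemma 5 is an inhomogeneous relative of their theorem. Lemmas 3 and 4 follow the idea of generic identifiable manifolds in [Bolte et al. 11].

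The next section introduces the notation. Section 3 settles the range that holds for all cost functions of a given smoothness. Section 4 defines the index of a network, and Section 5 contains the main theorem. A summary follows, and all proofs are collected in the appendix.

## 2 NOTATION AND COST FUNCTIONS

Let $\mathcal X$ be the set of the $m=2^k$ values of $k$ binary variables, and let $A_i$ be the proposition that the $i$-th variable equals one. Let $\mathcal P$ be the set of distributions on $\mathcal X$ and $\mathcal Q_n$ the set of empirical distributions of samples of size $n$. We write $N_n(q)$ for the number of samples with empirical distribution $q$, $H$ for the entropy, and $|\cdot|$ for the Euclidean norm.

For a cost function $C:\mathcal P\to\mathbb R\cup\{\infty\}$, the stationary distribution of the annealing algorithm induces on $\mathcal Q_n$ the distribution

$$\Pr\nolimits_n(q)\propto N_n(q)\exp(-\beta_nC(q)).\tag{1}$$

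Let $C^*$ be the minimal cost, $D_0$ the set on which it is attained, and $H^*$ the maximum of $H$ on $D_0$. We call the schedule $(\beta_n)$ *successful* if for every $\epsilon>0$

$$\Pr\nolimits_n(C(q)>C^*+\epsilon)\to0,\qquad \Pr\nolimits_n(H(q)<H^*-\epsilon)\to0.\tag{2}$$

This is the conclusion of Theorem 1 in [Paaß 92].

A network consists of $s\ge1$ *rules*. Rule $j$ has $g_j\ge2$ disjoint nonempty *cells* $B^j_1,\dots,B^j_{g_j}\subset\mathcal X$ with union $B^j$, and a weight $w_j>0$ expressing its reliability. It asserts that the conditional probabilities

$$\tau^j_l(q):=q(B^j_l)/q(B^j)$$

have given values $t^j_l>0$, where $\sum_l t^j_l=1$. A *fact* is a rule with $B^j=\mathcal X$. The *data* $t=(t^j_l)$ range over a product $\mathcal T$ of open simplices, of dimension $d=\sum_j(g_j-1)$.

Let $\mathcal P'$ be the set of distributions that give every cell positive probability. Up to an additive constant, the *loglikelihood cost* is

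$$C(q)=C_t(q):=c_t(\tau(q)),\qquad c_t(\tau):=-\sum_{j,l}w_j\,t^j_l\log\tau^j_l\tag{3}$$

on $\mathcal P'$, and $C=\infty$ elsewhere. Let $\mathcal T_0$ be the set of data for which the minimum is attained. It contains all consistent data. Outside $\mathcal T_0$ there is no optimal fit and $H^*$ is undefined.

## 3 ANNEALING WITH GENERAL COST FUNCTIONS

We first record exactly what rounding can achieve.

**Theorem 1**
Let $H$ attain its maximum on $D_0$ at $p^*$. Suppose that for some $\alpha,K>0$

$$C(q)\le C^*+K|q-p^*|^\alpha\tag{4}$$

for all $q$ near $p^*$ with the same support as $p^*$.

(a) Every schedule with $\beta_n/n\to\infty$ and $\beta_n/n^{1+\alpha}\to0$ is successful.

(b) For every $\alpha>0$ there is a continuous cost satisfying (4) for which no schedule with $\liminf\beta_n/n^{1+\alpha}>0$ is successful. For $\alpha=2$ there is also a loglikelihood cost with integer counts $w_jt^j_l$ that has this property.

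Part (a) is the argument of [Paaß 92] under weaker assumptions. Part (b) shows that it cannot be improved in general. A loglikelihood cost is smooth near $p^*$ and has a critical point there among the distributions with the same support, so it satisfies (4) with $\alpha=2$. Hence $1<b<3$ is the exact range that works for all networks and all data for which $p^*$ exists.

## 4 THE INDEX OF AN INFERENCE NETWORK

Let $F\subset\mathcal X$ meet every cell. Later $F$ will be the support of $p^*$. Let $E^j\subset\mathbb R^F$ be spanned by the indicator functions of the cells of rule $j$, restricted to $F$. Let $E^0$ be spanned by the constant function $\mathbf 1$. Define

$$\rho:=\min_\Pi\ \sum_{P\in\Pi}\Big(\dim\sum_{j\in P}E^j-1\Big),\tag{5}$$

where $\Pi$ runs over the partitions of $\{0,1,\dots,s\}$. Fix a minimizing partition with the fewest blocks, and number its blocks $P_0,\dots,P_r$ so that $0\in P_0$. Put $E_i:=\sum_{j\in P_i}E^j$ and $d_i:=\dim E_i-1$.

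For $J\subset\{1,\dots,r\}$ let

$$d(J):=\sum_{i\in J}d_i,\qquad e(J):=\dim\Big(E_0+\sum_{i\in J}E_i\Big)-\dim E_0 .$$

The *index* of the network on $F$ is

$$\kappa(F):=\min_{J\ne\emptyset}\frac{e(J)}{d(J)},\tag{6}$$

with $\kappa(F)=\infty$ if $r=0$.

Merging the blocks in $J$ with $P_0$ changes the sum in (5) by $e(J)-d(J)$. This change must be positive, since the number of blocks is minimal. Moreover $e(\{i\})\le d_i+1$ and $d_i\ge1$ for $i\ge1$. Therefore $1<\kappa\le2$ or $\kappa=\infty$.

The rules in $P_0$ fix absolute probabilities, and these are tied to the grid of width $1/n$. The blocks in $J$ fix only $d(J)$ quotients, which can be adjusted by means of $e(J)$ further counts. The following values for $F=\mathcal X$ are read off from (5) and (6).

| Supplied probabilities | $\kappa$ | $1+2\kappa$ |
|---|---|---|
| facts only | $\infty$ | $\infty$ |
| $p(A_1\mid A_2)$ and $p(A_2)$ | $\infty$ | $\infty$ |
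| $p(A_1\mid A_2)$ and $p(A_2\wedge A_3)$ | $2$ | $5$ |
| $p(A_1\mid A_2)$ and $p(A_2\mid A_1)$ | $3/2$ | $4$ |
| one rule with $g$ cells, not a fact | $g/(g-1)$ | $3+2/(g-1)$ |
| full table of $A_1$ given $u\ge1$ other variables | $2-2^{-u}$ | $5-2^{1-u}$ |

## 5 MAXIMIZING THE ENTROPY FOR LOGLIKELIHOOD COSTS

**Theorem 2**
Fix arbitrary rules and weights, and let $C$ be the cost (3). For Lebesgue almost every $t\in\mathcal T_0$ the entropy has a unique maximizer $p^*$ on $D_0$. Let $F$ be its support and $\kappa:=\kappa(F)$. Then the following hold for all schedules $\beta_n=an^b$ with $a>0$ and $b\in\mathbb R$.

(a) The schedule is successful if and only if $1<b<1+2\kappa$.

(b) For $b$ in this range let

$$\gamma:=\min\Big\{\,b-1,\ \ \frac12,\ \ 1-\frac{b-1}{2\kappa}\,\Big\}.\tag{7}$$

Then $\Pr_n(|q-p^*|\le n^{-\gamma+\eta})\to1$ for every $\eta>0$.

(c) If $D_0$ contains more than one point, the exponent $\gamma$ is exact. For every $\eta>0$ we have $\liminf_n\Pr_n(|q-p^*|\le n^{-\gamma-\eta})=0$.

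The proof is in the appendix. The three terms in (7) have different origins. For $b<3/2$ the entropy pulls the sample away from the optimal fit. For $3/2\le b\le1+\kappa$ the error is of the order of ordinary sampling error.

For larger $b$ the error is arithmetical. Informally, by changing the counts by about $R$ one can match the rules outside $P_0$ to within $R^{1-\kappa}/n$. The remaining penalty is $\beta_nR^{2-2\kappa}/n^2$ and the loss of entropy is $R^2/n$. These balance at $R=(\beta_n/n)^{1/(2\kappa)}$, which reaches the order $n$ when $b=1+2\kappa$.

The additional range improves the fit. By (11) and (15) below, every rule outside $P_0$ is matched to its optimal value within $o(n^{-(b-1)/2})$, with probability tending to one. For $b\ge3$ this is finer than the grid, and yet the entropy still tends to $H^*$.

## 6 SUMMARY

For almost all data, annealing with $\beta_n=an^b$ yields the maximum entropy solution exactly for $1<b<1+2\kappa$. When the rules leave the distribution undetermined, the best exponent of convergence is $1/2$, and it is attained exactly for $3/2\le b\le1+\kappa$. The choice $b=2$, which the earlier theorem excludes, lies in this interval for every network.

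Like the earlier theorem, our results concern the stationary distribution for a fixed network and do not bound the running time. The exceptional null set may contain rational data. For such data Theorem 1 guarantees the range $1<b<3$, and we have not determined the exact limit for each individual exceptional value.

## 7 APPENDIX

The letters $c,K$ denote positive constants that may change from line to line. They never depend on $n$, $q$, or the parameters $R,L$ used below. The sample size $n$ is assumed to be large. Put

$$\Delta(q):=C(q)-C^*,\qquad G(q):=\beta_n\Delta(q)-n(H(q)-H^*).$$

We call $q\in\mathcal Q_n$ *typical* if

$$G(q)\le\min_{\mathcal Q_n}G+(2m+1)\log(n+1).\tag{8}$$

The set $\mathcal Q_n$ has at most $(n+1)^m$ elements, and $(n+1)^{-m}\le N_n(q)e^{-nH(q)}\le1$ by [Csiszár & Körner 81]. As in [Paaß 92], it follows that the typical points have probability at least $1-1/(n+1)$.

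**Proof of Theorem 1**

(a) Round $p^*$ to a point of $\mathcal Q_n$ with the same support at distance $O(1/n)$. By (4) this point has $G=o(n)$. Hence typical points satisfy $H(q)\ge H^*-o(1)$ and $\beta_n\Delta(q)\le Kn$. This gives (2).

(b) Let $m=4$ and $\varphi(q):=\max\{q_1+q_2,\,q_3+q_4\}^{-2}$. For general $\alpha$ take

$$C(q)=(|q_1-q_2|+|q_3-q_4|)^\alpha\,\varphi(q).$$

For the loglikelihood example take the rules $p(A_1\mid A_2)=1/2$ and $p(A_1\mid\neg A_2)=1/2$, each of weight $2$. Then

$$\Delta(q)=-\log\Big(1-\frac{(q_1-q_2)^2}{(q_1+q_2)^2}\Big)-\log\Big(1-\frac{(q_3-q_4)^2}{(q_3+q_4)^2}\Big).$$

In both cases $p^*$ is uniform and (4) holds.

Let $n$ be odd. One of the two pairs of counts then has an odd sum, so $\Delta\ge n^{-\alpha}\varphi$ on $\mathcal Q_n$. Fix $x\in(1/2,1)$. Choose points $q^{(n)}\in\mathcal Q_n$ tending to $(x,x,1-x,1-x)/2$, whose first two counts differ by one and whose last two counts are equal. They satisfy $\Delta(q^{(n)})=(x^{-2}+o(1))n^{-\alpha}$.

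If the schedule were successful, there would be typical points $q$ tending to $p^*$. With $\lambda_n:=\beta_n/n^{1+\alpha}\ge c$ we would get

$$\frac{G(q)-G(q^{(n)})}n\ge\lambda_n\big(4-x^{-2}-o(1)\big)-K(x-\tfrac12)^2-o(1).$$

For $x$ close to $1/2$ the right side is bounded below by a positive constant. This contradicts (8). ∎

**Results used in the proof of Theorem 2**

**(R1)** [Wilkie 96], [van den Dries 98]. Sets and maps definable in the real field with exponentiation have the following properties. The boundary of a subset of $\mathbb R^d$ has dimension less than $d$, and a set of dimension less than $d$ has a null closure. A map on an open set is $C^2$ outside a closed set of smaller dimension. If all fibres of a surjection $S\to S'$ have dimension at least (at most) $e$, then $\dim S$ is at least (at most) $\dim S'+e$.

**(R2)** [Lovász 77], see also [Raz & Wigderson 19, Sections 5 and 7]. For $q\in\mathbb R^F$ outside a proper algebraic subset, $\dim\sum_j(E^j\cap q^\perp)$ equals the minimum (5).

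**(R3)** Rado's theorem in the form of [Lovász 77]. For subspaces $V_1,\dots,V_e$, the maximal rank of a family of vectors $v_i\in V_i$ is $\min_I\,(\dim\sum_{i\in I}V_i+e-|I|)$.

**(R4)** [Kleinbock & Margulis 98, Theorem 5.2], combined with [Bernik et al. 01, Section 3]. Let $\mathcal B$ be a ball in a Euclidean space. Let $\Theta$ map the concentric ball with $3^\ell$ times the radius into $GL_\ell(\mathbb R)$, with polynomial entries. Suppose that $\sup_{\mathcal B}|\Theta v_1\wedge\dots\wedge\Theta v_h|\ge c$ for all linearly independent $v_1,\dots,v_h\in\mathbb Z^\ell$. Then the set of $\sigma\in\mathcal B$ for which $\Theta(\sigma)\mathbb Z^\ell$ has a nonzero vector shorter than $\epsilon$ has measure at most $K\epsilon^\omega$. The constants $K,\omega>0$ depend only on $\mathcal B$, $\ell$, $c$ and the degrees.

**(R5)** [Banaszczyk 93]. The covering radius of a lattice in $\mathbb R^\ell$, multiplied by the length of the shortest nonzero vector of the dual lattice, is at most $\ell/2$.

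For $\tau\in\mathcal T$ let $W(\tau)$ be the matrix with rows $1_{B^j_l}-\tau^j_l1_{B^j}$, and let $W_F(\tau)$ consist of its columns in $F$. The entries of $W(\tau)q$ are $q(B^j)(\tau^j_l(q)-\tau^j_l)$. Let $F^\circ$ be the set of distributions with support exactly $F$. Gradients of $c_t$ are taken within $\mathcal T$.

**Lemma 3 (Regular data)**
There is an open set $\mathcal U\subset\mathcal T_0$, with $\mathcal T_0\setminus\mathcal U$ null, on which the following hold.

(i) The map $\tau$ has a single value $\hat t$ on $D_0$, and $\Delta(q)\ge c|\tau(q)-\hat t|^2$ on $\mathcal P'$. The entropy has a unique maximizer $p^*$ on the polytope $\{q\in\mathcal P:W(\hat t)q=0\}$. This point lies in $D_0$, and its support $F$ contains the support of every point of the polytope.

(ii) The point $p^*$ is a $C^1$ function of $t$, and $F$ is locally constant.

(iii) The matrix $W_F(\hat t)$ has rank $\rho$, and $p^*$ is not uniform on $F$.

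**Proof:** All sets and maps below are definable. We start with the interior of $\mathcal T_0$ and delete finitely many closed null sets.

By (R1) we may assume that the minimal cost $C^*(t)$ is $C^2$. Let $p\in D_0$ and let $h$ be a small vector tangent to $\mathcal T$. As $c_t$ is linear in $t$, we have $C^*(t+h)\le C^*(t)+c_h(\tau(p))$. So $h\mapsto c_h(\tau(p))$ is the derivative of $C^*$ at $t$. From $C_{t+h}(q)\ge C^*(t+h)$ we obtain

$$\Delta(q)\ge c_h(\tau(p))-c_h(\tau(q))-K|h|^2 .$$

Take $h=\eta(\tau(q)-\tau(p))$ with a small fixed $\eta>0$, and use $(x-y)(\log x-\log y)\ge(x-y)^2$ on $(0,1]$. This gives $\Delta(q)\ge c|\tau(q)-\tau(p)|^2$.

Thus $D_0$ is the intersection of the polytope with $\mathcal P'$. The entropy is strictly concave and has infinite slope at zero probabilities. So its maximizer on the polytope is unique and has the largest support, and in particular it lies in $\mathcal P'$. This proves (i), and (ii) follows from (R1).

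For (iii) fix a set $F$ meeting all cells. For $q\in F^\circ$ let $\operatorname{rk}(q)$ be the rank of $W_F(\tau(q))$. The rows belonging to rule $j$ span $E^j\cap q^\perp$. Hence $\operatorname{rk}(q)\le\rho$, and by (R2) equality holds outside a set of dimension less than $\dim F^\circ$.

Up to positive factors these rows are the differentials of the $\tau^j_l$. Being orthogonal to $q$, they span no nonzero constant. So $\operatorname{rk}(q)$ is the rank of $d\tau$ on $F^\circ$. The level set of $\tau$ through $q$ is cut out by the linear equations $W_F(\tau(q))q'=0$, and it has dimension $\dim F^\circ-\operatorname{rk}(q)$.

The affine map $t\mapsto\nabla c_t(\tau)$ is injective. Indeed, if $\nabla c_h(\tau)=0$, then $h^j_l/\tau^j_l$ does not depend on $l$, and $\sum_lh^j_l=0$ forces $h=0$. Therefore the data for which $q$ is a critical point of $C_t$ on $F^\circ$ lie in an affine space of dimension $d-\operatorname{rk}(q)$. Since $\operatorname{rk}\ge1$, we may delete the data for which the uniform distribution on $F$ is critical.

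Now let $\rho_1<\rho$. The pairs $(q,t)$ with $\operatorname{rk}(q)=\rho_1$ and $q$ critical for $C_t$ form a set of dimension at most $\dim F^\circ-1+d-\rho_1$. If $p^*(t)\in F^\circ$ has rank $\rho_1$, its whole level set consists of minimizers of that rank. The fibre over $t$ then has dimension at least $\dim F^\circ-\rho_1$. By (R1) such $t$ form a set of dimension at most $d-1$, whose closure we delete. ∎

From now on $t\in\mathcal U$. Choose a basis $f_{i0},\dots,f_{id_i}$ of $E_i$ consisting of indicators of cells, except that $f_{00}=\mathbf 1$. For $q\in\mathcal P'$ supported in $F$ define

$$\sigma_i(q):=\big(\langle f_{il},q\rangle/\langle f_{i0},q\rangle\big)_{l=1,\dots,d_i},\qquad\sigma:=(\sigma_0,\dots,\sigma_r)\in\mathbb R^\rho,\qquad\sigma^*:=\sigma(p^*).$$

Let $M_i(\sigma)$ be the matrix with rows $f_{il}-\sigma_{il}f_{i0}$. Let $M(\sigma)$ be formed from the rows of $M_1(\sigma),\dots,M_r(\sigma)$, omitting $M_0$. When the argument is omitted it is $\sigma^*$. Then

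$$\sigma_i(q)-\sigma_i^*=M_iq/\langle f_{i0},q\rangle.\tag{9}$$

**Lemma 4 (Structure near the optimum)**

(i) The rows of $M_0$ and $M$ form a basis of the row space of $W_F(\hat t)$. They remain independent when $\mathbf 1$ is added.

(ii) For $q\in\mathcal P'$ supported in $F$ we have $\Delta(q)=\sum_i\phi_i(\sigma_i(q))$. Each $\phi_i$ is smooth near $\sigma_i^*$ and has there a minimum $0$ with positive definite Hessian. If $\Delta(q)$ is small, then $\sigma(q)$ is close to $\sigma^*$.

(iii) The map $t\mapsto\sigma^*$ is a submersion.

(iv) For all $q\in\mathcal P$ we have $q(F^c)\le K\Delta(q)$.

**Proof:** (i) The rows of $M_i$ are a basis of $E_i\cap p^{*\perp}$. This space contains the rows of $W_F(\hat t)$ that belong to $P_i$. Since the total rank is $\rho=\sum_id_i$, those rows span it, and these spaces are independent. All of them are orthogonal to $p^*$, whereas $\mathbf 1$ is not.

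(ii) For $j\in P_i$ the vector $\tau^j$ is a rational function of $\sigma_i$. Hence $\tau=\Phi\circ\sigma$, and $\Delta$ splits as stated, with $\phi_i(\sigma_i^*)=0$. By (i), $\sigma$ is a submersion on $F^\circ$ at $p^*$. As $d\tau$ has rank $\rho$, the differential $d\Phi(\sigma^*)$ is injective. Lemma 3(i) now gives $\sum_i\phi_i(\sigma_i)\ge c|\sigma-\sigma^*|^2$ near $\sigma^*$, which proves the claim about the Hessians.

Each row of $M_i$ is a combination of the rows of $W_F(\hat t)$ belonging to $P_i$. Moreover $q(B^j)/\langle f_{i0},q\rangle$ is an affine function of $\sigma_i(q)$ for $j\in P_i$. So (9) yields

$$|\sigma_i(q)-\sigma_i^*|\le K|\tau(q)-\hat t|\,\big(1+|\sigma_i(q)-\sigma_i^*|\big).$$

Together with Lemma 3(i) this proves the last claim.

(iii) The point $\sigma^*(t)$ satisfies $d\Phi(\sigma^*)^\top\nabla c_t(\Phi(\sigma^*))=0$. Differentiate in $t$. The partial derivative with respect to $t$ is onto, because $d\Phi$ is injective and $t\mapsto\nabla c_t$ is an injective affine map between spaces of dimension $d$. The partial derivative with respect to $\sigma$ is the invertible Hessian. Hence the derivative of $\sigma^*(t)$ is onto.

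(iv) Let $Z$ be the image under $\Phi$ of a small ball around $\sigma^*$. It is a $\rho$-dimensional submanifold of $\mathcal T$, contained in $\tau(F^\circ)$. By (iii), $t'\mapsto\hat t(t')$ is a submersion from a neighbourhood of $t$ into $Z$.

The set $F$ is the largest support of a nonnegative solution of $W(\hat t)q=0$. By strict complementarity in linear programming, there is a vector $\lambda$ such that $W(\hat t)^\top\lambda$ vanishes on $F$ and is positive on $F^c$. For $z\in Z$ near $\hat t$ the matrix $W_F(z)$ has constant rank $\rho$. So we can choose $\lambda(z)$ near $\lambda$ such that $W(z)^\top\lambda(z)$ vanishes on $F$ and is at least $c$ on $F^c$. Multiplying by $q\in\mathcal P'$ gives

$$q(F^c)\le K|\tau(q)-z|.\tag{10}$$

Suppose (iv) fails. Then there are $q^{(i)}$ with $\Delta(q^{(i)})<q^{(i)}(F^c)/i$, and so $\tau(q^{(i)})\to\hat t$. Write $\tau(q^{(i)})=z_i+\zeta_i$, where $z_i$ is the nearest point of $Z$. By (10) we have $\zeta_i\ne0$ and $\Delta(q^{(i)})/|\zeta_i|\to0$. Along a subsequence, $\zeta_i/|\zeta_i|$ tends to a unit vector $\zeta$ normal to $Z$ at $\hat t$. Since $c_t(z_i)\ge C^*$, we obtain

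$$\langle\nabla c_t(\hat t),\zeta\rangle\le0.$$

Let $t'$ be near $t$ with $\hat t(t')=\hat t$. The submersion provides $t_i'\to t'$ with $\hat t(t'_i)=z_i$. Then $c_{t_i'}(z_i+\zeta_i)\ge c_{t_i'}(z_i)$, and in the limit $\langle\nabla c_{t'}(\hat t),\zeta\rangle\ge0$.

These $t'$ form a manifold of dimension $d-\rho$. The injective affine map $t'\mapsto\nabla c_{t'}(\hat t)$ sends it into the normal space of $Z$, which has the same dimension. The image therefore contains $\nabla c_t(\hat t)-\epsilon\zeta$ for small $\epsilon>0$. This vector has a negative product with $\zeta$, a contradiction. ∎

We cover $\mathcal U$ by countably many small compact sets $U$ on which $F$ is constant. By Lemma 4(iii) we may take $U$ to be a cube in $C^1$ coordinates whose first $\rho$ entries are $\sigma^*$. Measure on $U$ refers to these coordinates. Let $4\delta$ be the minimum of $p^*_\xi(t)$ over $\xi\in F$ and $t\in U$.

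Since $E_0$ is spanned by integer vectors, $\Lambda:=\mathbb Z^F\cap E_0^\perp$ is a lattice in $E_0^\perp$. With the convention $\min\emptyset=\infty$, define

$$\mu(R):=\sup_{u\in E_0^\perp}\min\{|M(z-u)|: z\in\Lambda,\ |z-u|\le R\},$$

$$\nu_{n,Y}(R):=\min\Big\{|My|: y\in\mathbb Z^F,\ \sum_\xi y_\xi=n,\ |y-np^*|\le R,\ |M_0y|\le Y\Big\}.$$

Both depend on $t$. If $r=0$, then $\mu(R)=0$ for large $R$.

**Lemma 5 (Approximation by counts)**
Let $r\ge1$ and let $U$ be small enough. There are constants $K,K_Y,\omega>0$ such that:

(i) For $1\le L\le R$, the set $\{t\in U:\mu(R)>LR^{1-\kappa}\}$ has measure at most $KL^{-\omega}$.

(ii) For $L\ge1$ and $1\le R\le\delta n$, the set $\{t\in U:\nu_{n,Y}(R)<L^{-1}R^{1-\kappa}\}$ has measure at most $K_Y/L$.

**Proof:** (i) Identify $\Lambda$ with $\mathbb Z^\ell$. The rows of $M(\sigma)$ are then linear forms on $\mathbb R^\ell$, that is, elements of $V:=\mathbb R^F/E_0$. Their number is $\rho':=\rho-d_0$, and they are independent by Lemma 4(i). Append constant rows to obtain a square matrix $\hat M(\sigma)$. For small $U$ there is a ball $\mathcal B\supset\sigma^*(U)$ such that $\hat M$ is invertible on the closed concentric ball with $3^\ell$ times the radius.

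We claim that for every subspace $S\subset V$ there is a $\sigma\in\mathcal B$ for which $S$ meets the row space of $M(\sigma)$ in dimension at most $(\dim S)/\kappa$.

Apply (R3) in $V/S$ to $d_i$ copies of the image of $E_i$, for $i=1,\dots,r$. The maximal rank is attained by generic vectors. A generic family of $d_i$ vectors of $E_i$ spans a hyperplane not containing $f_{i0}$, and every such hyperplane is the row space of some $M_i(\sigma)$. Since minors are polynomials in $\sigma$, the maximal rank is attained for some $\sigma\in\mathcal B$. For this $\sigma$ the dimension of the intersection is

$$\max_J\Big(d(J)-\dim\Big[\Big(\sum_{i\in J}E_i+S\Big)\Big/S\Big]\Big)\le\max_J\Big(\frac{e(J)}\kappa-\max\{e(J)-\dim S,\,0\}\Big)\le\frac{\dim S}\kappa ,$$

where $E_i$ stands for its image in $V$. This proves the claim.

For $R_1\ge1$ let $\Omega$ be the diagonal matrix whose first $\rho'$ entries are $R_1^{\kappa-1}$ and whose other entries are $R_1^{-1}$. The lattice $\Omega\hat M\mathbb Z^\ell$ has the dual $\Omega^{-1}\hat M^{-\top}\mathbb Z^\ell$. We apply (R4) to the polynomial map

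$$\Theta:=\Omega^{-1}\Theta_0,\qquad\Theta_0:=\det(\hat M)\,\hat M^{-\top}.$$

Let $v=v_1\wedge\dots\wedge v_h\neq0$ be real, and let $S$ be the span of the $v_i$. The matrix $\hat M^{-\top}$ maps the row space of $M$ onto the span of the first $\rho'$ coordinate vectors. By the claim, for some $\sigma\in\mathcal B$ the multivector $\Theta_0(\sigma)v$ has a nonzero coordinate with at most $h/\kappa$ indices among the first $\rho'$.

The supremum over $\mathcal B$ of the absolute values of all such coordinates is a continuous function of $v$. It is positive on the compact set of decomposable unit multivectors, so it is at least $c|v|$. A coordinate with $h'\le h/\kappa$ indices among the first $\rho'$ is multiplied under $\Omega^{-1}$ by $R_1^{h-\kappa h'}\ge1$. For integer $v_i$ we have $|v|\ge1$. Hence the hypothesis of (R4) holds with a constant independent of $R_1$.

Now combine (R4) and (R5), using that $\hat M$ and $\hat M^{-1}$ are bounded on $\mathcal B$. For every $L_1\ge1$, outside a set of measure $KL_1^{-\omega}$, each $u$ has a point $z\in\Lambda$ with

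$$|z-u|\le L_1R_1,\qquad|M(z-u)|\le L_1R_1^{1-\kappa}.$$

Take $L_1=L^{1/\kappa}$ and $R_1=R/L_1$, and replace $\omega$ by $\omega/\kappa$. This proves (i).

(ii) Let $J$ attain the minimum in (6), and put $E:=E_0+\sum_{i\in J}E_i$. Cover $U$ by $O(n^d)$ cubes of side $1/n$. Within one cube, $np^*$ and $n\sigma^*$ vary by $O(1)$. Fix a point of $U$ in the cube. Every $y$ that shows $\nu_{n,Y}(R)<L^{-1}R^{1-\kappa}$ for some $t$ in the cube satisfies, at the fixed point,

$$\langle\mathbf 1,y\rangle=n,\qquad|M_0y|\le Y+K,\qquad|My|\le K,\qquad|y-np^*|\le R+K.$$

The vector $\mathbf 1$ and the rows of $M_i$, $i\in\{0\}\cup J$, are $\dim E_0+d(J)$ independent vectors of $E$, uniformly on $U$. So the orthogonal projection of $y$ on $E$ lies in a box with $e(J)-d(J)$ sides of length $O(R)$ and all other sides bounded in terms of $Y$. The projections of $\mathbb Z^F$ form a lattice in $E$. Hence at most $K_YR^{(\kappa-1)d(J)}$ different projections occur.

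The projection determines $\sigma_i(y/n)$ for $i\in J$. Since $R\le\delta n$, we have $\langle f_{i0},y\rangle\ge cn$, and (9) requires

$$|\sigma_i^*(t)-\sigma_i(y/n)|\le KL^{-1}R^{1-\kappa}/n\qquad(i\in J).$$

This confines $t$ to a fraction $(KL^{-1}R^{1-\kappa})^{d(J)}$ of the cube. Summing over the projections gives a fraction at most $K_YL^{-d(J)}\le K_Y/L$. ∎

**Proof of Theorem 2**

Almost every $t\in U$ has the following three properties. The last two are needed only when $\kappa<\infty$.

* **(P1)** For every $\kappa'\in(1,\kappa)$ we have $\mu(R)\le R^{1-\kappa'}$ for all large $R$.
* **(P2)** For every integer $Y$ and rational $\theta\in(0,1)$ we have $\nu_{n,Y}(n^\theta)\ge n^{\theta(1-\kappa)}/\log n$ for infinitely many $n$.
* **(P3)** For every integer $Y$ there are arbitrarily large $L$ such that, with $\eta_L:=\delta L^{-3/(\kappa-1)}$, infinitely many $n$ satisfy both $\mu(\delta n)\le L(\delta n)^{1-\kappa}$ and $\nu_{n,Y}(\eta_Ln)\ge L^2n^{1-\kappa}$.

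Property (P1) follows from Lemma 5(i) and the Borel–Cantelli lemma, applied with $R=2^i$ and $L$ a small power of $R$, since $\mu$ is nonincreasing. Property (P2) follows from Lemma 5(ii) with $L=\log n$ and Fatou's lemma. For fixed $L$, Fatou's lemma shows that the set on which the two inequalities in (P3) hold together for only finitely many $n$ has measure at most $KL^{-\omega}+K_Y/L$. Letting $L\to\infty$ gives (P3).

We fix such a $t$. The exceptional set does not depend on $a$ or $b$. In Steps 1 to 6 we assume $b>1$.

*Step 1: A lower bound for $G$.* Let $\Delta_n$ be the minimum of $\phi_0(\sigma_0(y/n))$ over all $y\in\mathbb Z^F$ with sum $n$ for which $\sigma_0(y/n)$ lies in a fixed small ball around $\sigma_0^*$. If $d_0=0$, put $\Delta_n=0$. Rounding $np^*$ shows that $0\le\Delta_n\le K/n^2$. Put $\Delta':=\Delta-\Delta_n$.

If $q\in\mathcal Q_n$ is supported in $F$ and $\Delta(q)$ is small, then Lemma 4(ii) gives

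$$|\sigma_0(q)-\sigma_0^*|^2\le K\Delta(q),\qquad\sum_{i\ge1}|\sigma_i(q)-\sigma_i^*|^2\le K\Delta'(q).\tag{11}$$

By Lemma 4(iv), every other $q\in\mathcal Q_n$ has $\Delta(q)\ge c/n$. Thus $\Delta'\ge0$ on $\mathcal Q_n$.

The Lagrange condition for $p^*$ reads $\log p^*=-H^*\mathbf 1+W_F(\hat t)^\top\lambda$ on $F$, for some vector $\lambda$. Hence

$$H(q)=H^*-\lambda^\top W(\hat t)q-\sum_{\xi\in F}\Big(q_\xi\log\frac{q_\xi}{p^*_\xi}-q_\xi+p_\xi^*\Big)-\sum_{\xi\notin F}q_\xi\log q_\xi+O(q(F^c)).\tag{12}$$

Each term of the first sum lies between $\frac12(q_\xi-p_\xi^*)^2$ and $K(q_\xi-p_\xi^*)^2$. For $q\in\mathcal Q_n$ we have $-\sum_{\xi\notin F}q_\xi\log q_\xi\le q(F^c)\log n$. By Lemma 3(i), $|W(\hat t)q|\le K\sqrt{\Delta(q)}$. Together with Lemma 4(iv) this gives

$$H(q)\le H^*+K\sqrt{\Delta(q)}+K\Delta(q)\log n-\tfrac12|q-p^*|^2.\tag{13}$$

Now use $\sqrt\Delta\le K/n+\sqrt{\Delta'}$, the inequality $Kn\sqrt{\Delta'}\le\beta_n\Delta'/4+K^2n^2/\beta_n$, and $n\log n=o(\beta_n)$. We obtain

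$$G(q)\ge\beta_n\Delta_n+\tfrac12\beta_n\Delta'(q)+\tfrac n2|q-p^*|^2-K(1+n^{2-b}).$$

*Step 2: A good sample.* A vector $y_0$ attaining $\Delta_n$ has $|M_0y_0|\le K$. Since $\mathbf 1$ and the rows of $M_0$ span $E_0$, the vector $y_0-np^*$ is within bounded distance of $E_0^\perp$. After adding an element of $\Lambda$ we may assume $|y_0-np^*|\le K$, and then $|My_0|\le K$. By Lemma 4(i), $M$ maps $E_0^\perp$ onto its target space. So there is a bounded $u\in E_0^\perp$ with $Mu=-My_0$.

Let $R\le\delta n$ be large, with $\mu(R)\le1$. Choose $z\in\Lambda$ with $|z-u|\le R$ and $|M(z-u)|\le\mu(R)$, and put $q^+:=(y_0+z)/n$. Then $|q^+-p^*|\le2R/n\le2\delta$, so $q^+\in\mathcal Q_n$ and its entries on $F$ are at least $2\delta$. Moreover $\sigma_0(q^+)=\sigma_0(y_0/n)$.

By (9) we have $\Delta'(q^+)\le K\mu(R)^2/n^2$. By (12) we have $n(H^*-H(q^+))\le K(1+R^2/n)$. Comparing with Step 1 through (8), we find that every typical $q$ satisfies

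$$\beta_n\Delta'(q)+n|q-p^*|^2\le K\big(\log n+n^{2-b}+n^{b-2}\mu(R)^2+R^2/n\big).\tag{14}$$

*Step 3: Success for $1<b<1+2\kappa$.* Choose $\kappa'\in(1,\kappa)$ with $b<1+2\kappa'$, and take $R=n^{(b-1)/(2\kappa')}$. By (P1) and (14), typical points satisfy

$$\beta_n\Delta'(q)+n|q-p^*|^2\le K\big(\log n+n^{2-b}+n^{(b-1)/\kappa'-1}\big)=o(n).\tag{15}$$

So they tend to $p^*$, and the schedule is successful. Letting $\kappa'$ approach $\kappa$ proves (b) for $b\ge2$.

Typical points are supported in $F$. Indeed, by Lemma 4(iv) the derivative of $C$ in the direction that moves mass from a point of $F$ to a point of $F^c$ is at least $c$ at $p^*$. It is therefore bounded below by a positive constant near $p^*$. If a typical sample had a record outside $F$, moving it into $F$ would lower $G$ by at least $c\beta_n/n-K\log n$. This contradicts (8).

*Step 4: The rate for $b\le2$.* Near $p^*$ we use coordinates $(u,v)$ on $F^\circ$. Here $u=\sigma(q)-\sigma^*$, and $v$ is the orthogonal projection of $q-p^*$ on the linear space parallel to $D_0$. The cost $\Delta$ depends only on $u$ and has a positive definite Hessian in $u$. At $p^*$ we have $\partial_vH=0$, and $\partial_v^2H$ is negative definite. Also $\partial_uH\ne0$, because $p^*$ is not uniform on $F$.

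Put $\varepsilon:=n/\beta_n$. The critical points of $G$ solve $\partial_u\Delta=\varepsilon\,\partial_uH$ and $\partial_vH=0$. The implicit function theorem gives a solution $p_\varepsilon$ with

$$c\varepsilon\le|p_\varepsilon-p^*|\le K\varepsilon .$$

On a fixed small ball of coordinates, the Hessian of $G$ lies between $cnI$ and $K\beta_nI$. Since $b\le2$, rounding $p_\varepsilon$ shows that $\min_{\mathcal Q_n}G\le G(p_\varepsilon)+K$. Typical points therefore satisfy $|q-p_\varepsilon|^2\le K(\log n)/n$. This proves (b) for $b\le2$, and (c) for $b<3/2$.

*Step 5: Exactness of the rate for $b\ge3/2$.* Suppose first that $3/2\le b<1+\kappa$. Choose $\kappa'\in(1,\kappa)$ with $b<1+\kappa'$. It suffices to treat small $\eta$. Put $R:=n^{(1-\eta)/2}$.

As $D_0$ is not a single point, there is a unit vector $v\in E_0^\perp$ with $Mv=0$. Applying (P1) at the point $2Rv$ gives $z\in\Lambda$ with $R\le|z|\le3R$ and $|Mz|\le R^{1-\kappa'}$.

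Let $q$ be typical with $|q-p^*|\le n^{-1/2-\eta}$. For a fixed positive integer $h$ put $q':=q+hz/n$. Then $\sigma_0(q')=\sigma_0(q)$, and by (9), for $i\ge1$,

$$|\sigma_i(q')-\sigma_i(q)|\le K\big(R^{1-\kappa'}+R\,|\sigma_i(q)-\sigma_i^*|\big)/n.$$

By (11) and (15) we have $\beta_n|\sigma_i(q)-\sigma_i^*|^2\le KX$, where $X:=\log n+n^{2-b}\le Kn^{1/2}$. With $\chi:=\beta_nR^{2-2\kappa'}/n^2$ it follows that

$$\beta_n|C(q')-C(q)|\le K\big(\sqrt{X\chi}+\chi+XR/n\big).$$

For small $\eta$ the quantity $\chi$ is a negative power of $n$, because $b<1+\kappa'$. Also $n^{2-b}\chi=aR^{2-2\kappa'}\to0$ and $XR/n\to0$. So the right side tends to zero. By (12) and Lemma 4(i),

$$n|H(q')-H(q)|\le K(|Mz|+R^2/n)\to0 .$$

Stirling's formula now gives $\Pr_n(q')=(1+o(1))\Pr_n(q)$, uniformly in $q$. The translates of the ball $\{|q-p^*|\le n^{-1/2-\eta}\}$ for $h=1,\dots,h_0$ are disjoint. Hence this ball has probability at most $1/h_0+o(1)$ for every $h_0$, which proves (c) in this case.

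Suppose next that $1+\kappa\le b<1+2\kappa$. Put $\theta:=(b-1)/(2\kappa)\in[1/2,1)$, so that $\gamma=1-\theta$. Letting $\kappa'$ approach $\kappa$ in (15), we see that typical points have

$$\Delta'(q)\le n^{-2+2\theta(1-\kappa)+o(1)} .$$

By (9) and (11), the counts $y=nq$ satisfy $|M_0y|\le Y$ for a fixed integer $Y$, and $|My|\le n^{\theta(1-\kappa)+o(1)}$. Apply (P2) with a positive rational $\theta'\in(\theta-\eta,\theta)$. For infinitely many $n$, all typical points then have $|y-np^*|>n^{\theta'}$. This completes the proof of (c).

*Step 6: Failure for $b\ge1+2\kappa$.* Suppose that $n$ satisfies $\mu(\delta n)\le L(\delta n)^{1-\kappa}$. By (14) with $R=\delta n$, typical points have $\Delta'(q)\le KL^2n^{-2\kappa}$.

Once $n$ is large in terms of $L$, this gives $\Delta(q)\le K/n^2$ with $K$ independent of $L$. So $q$ is supported in $F$, by Lemma 4(iv). By (9) and (11), the counts $y=nq$ satisfy

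$$|M_0y|\le Y,\qquad|My|\le KLn^{1-\kappa},$$

where $Y$ and $K$ do not depend on $L$.

Choose $L>K$ as in (P3). For infinitely many $n$, every typical point then has $|q-p^*|>\eta_L$. By (13) it has $H(q)\le H^*-\eta_L^2/2+o(1)$. The second condition in (2) therefore fails.

*Step 7: Failure for $b\le1$.* On $F^\circ$ the point $p^*$ is critical for $C$ but not for $H$. So some $p\in F^\circ$ satisfies $H(p)-H^*>a\Delta(p)$. Rounding $p$ gives $\min_{\mathcal Q_n}G\le-cn$, and hence typical points have $H(q)\ge H^*+c/2$.

By Lemma 3(i), every limit point of a sequence with $\Delta\to0$ solves $W(\hat t)q=0$, and so has entropy at most $H^*$. Thus $\Delta$ is bounded away from zero on typical points, and the first condition in (2) fails. Together with Steps 3 and 6 this proves (a). ∎
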